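\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Simplifying the analysis of TD-SVRG with a Shifted Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference (TD) learning can be combined with the Stochastic Variance Reduced Gradient (SVRG) method to evaluate a policy from a finite dataset at a geometric rate. Mustafin, Olshevsky and Paschalidis proved that the resulting algorithm contracts a quadratic error by $2/3$ per epoch, with learning rate $1/8$ up to a correction for unbalanced data. Their proof, like the classical one for SVRG, rests on a bound for the second moment of the variance-reduced direction. We prove the same theorem, with the same constants, without that bound. If the distance to the solution is measured just before the mean-path update is added, an iteration becomes a move along one feature vector, and it is enough to expand one square. Balanced and unbalanced datasets are handled together, and the results for batching and i.i.d.\ sampling follow by linearity.
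\end{abstract}

\section{Introduction}

A basic task in reinforcement learning is to estimate the discounted return of a fixed policy. The usual tool is Temporal Difference (TD) learning \citep{sutton}, combined with linear function approximation when there are many states. Its asymptotic convergence was proved by \citet{tvr}, and finite-time bounds were given by \citet{bhandari} and \citet{ls}, among others. \citet{liu} explained its resemblance to gradient descent through the notion of gradient splitting.

With a constant learning rate, sampling noise keeps the TD iterates from settling at the solution. In finite-sum optimization, the SVRG method of \citet{jz} removes such noise by correcting each sampled gradient with a full gradient stored at an earlier point.

This correction has been brought to policy evaluation in two settings. For online sampling it was studied by \citet{korda}, \citet{xu}, \citet{khamaru} and \citet{llp}. For a fixed dataset, \citet{du} and \citet{peng} applied it to a saddle-point reformulation. \citet{mop} applied it to the TD update itself and showed that this algorithm, TD-SVRG, matches the guarantee of SVRG for convex problems. Their main result (Theorem 5.1 and Corollary 5.2 there) is the subject of this paper.

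\subsection{Motivation and Contribution}

The only proof of this theorem that we know is the original one, which adapts the argument of \citet{jz}. Its central step bounds the second moment of the variance-reduced direction $v_t$. The sampled update at the solution is added and subtracted, $v_t$ is split in two, and one part is recognized as a centered random vector. The same step is still central in the recent short exposition of SVRG by \citet{lodhi}. A bound of the same kind drives the analysis of loopless SVRG for cocoercive operators by \citet{bgbl}. For quadratics, \citet{kahale} instead bounds bias and variance separately, but he assumes symmetric sample matrices, which TD learning does not have.

We show that for TD-SVRG the second moment of $v_t$ need not be estimated. Table~\ref{tab} compares the two proofs. Our contributions are:
\begin{itemize}
\item For the finite sample case, we prove the theorem at full strength from one scalar identity and one telescoping inequality (Appendices~\ref{app:lemma} and~\ref{app:main}). No outside result is used.
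\item For batching and i.i.d.\ sampling, we deduce convergence from the one-epoch bound of the finite sample case. The original paper repeats its analysis for each of these settings.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs.}
\label{tab}
\begin{tabular}{lll}
\toprule
Ingredient & \citet{mop} & This paper\\
\midrule
Second moment of $v_t$ & splitting and centering & not needed\\
Mean square of a TD update & matrix computation & scalar identity\\
Error measures in the epoch inequality & three & one, plus initial terms\\
Telescoped quantity & distance to the solution & shifted distance\\
Batching and i.i.d.\ sampling & two further analyses & linearity\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem formulation}

A fixed policy in a Markov Decision Process induces a Markov chain with transition matrix $P$, stationary distribution $\mu_\pi$ and rewards $r(s,s')$. Let $\gamma\in[0,1)$ be the discount factor. The value of a state $s$ is approximated by $\phi(s)^T\theta$, where $\phi(s),\theta\in\mathbb{R}^d$. The TD update for a transition $(s,s')$ is
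\[
g_{s,s'}(\theta)=\big(r(s,s')+\gamma\phi(s')^T\theta-\phi(s)^T\theta\big)\phi(s).
\]

In the \emph{finite sample} setting we are given a trajectory $s_1,\dots,s_{N+1}$, and a sample is $(s,s')=(s_i,s_{i+1})$ with $i$ uniform on $\{1,\dots,N\}$. The dataset is \emph{balanced} if $s_{N+1}=s_1$. In the \emph{i.i.d.} setting, a sample is $s\sim\mu_\pi$ and $s'\sim P(s,\cdot)$. In either setting the mean-path update is
\[
\bar g(\theta)=\E[g_{s,s'}(\theta)]=b-A\theta,\qquad
A=\E\big[\phi(s)(\phi(s)-\gamma\phi(s'))^T\big],\qquad b=\E[r(s,s')\phi(s)].
\]
We write $\lambda_A$ for the smallest eigenvalue of $(A+A^T)/2$. All norms are Euclidean.

\begin{assumption}\label{as:pos}
\textbf{(Positivity)} $\lambda_A>0$.
\end{assumption}

\begin{assumption}\label{as:feat}
\textbf{(Bounded features)} Every state satisfies $\|\phi(s)\|\le1$.
\end{assumption}

\citet{mop} state only that $A$ is non-singular. However, their learning rate $\alpha$ and batch size $M$ satisfy $\alpha M=2/\lambda_A$, so both can be positive only if $\lambda_A>0$. Assumption~\ref{as:pos} is thus implicit in their theorem, and their proof uses it.

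Let $\theta^*=A^{-1}b$. The error is measured by
\[
f(\theta)=q(\theta-\theta^*),\qquad\text{where } q(z)=z^TAz.
\]
For every $z$ we have
\begin{equation}\label{eq:sandwich}
\lambda_A\|z\|^2\le q(z)\le \|Az\|^2/\lambda_A .
\end{equation}
The first inequality is the definition of $\lambda_A$. The second follows from the first and $q(z)^2\le\|z\|^2\|Az\|^2$.

Finally, let $\delta(z)=\phi(s)^Tz-\gamma\phi(s')^Tz$ be the reward-free temporal difference of $z$ on the sample $(s,s')$. By definition,
\begin{equation}\label{eq:delta}
g_{s,s'}(\theta)-g_{s,s'}(\theta')=-\delta(\theta-\theta')\,\phi(s),\qquad \E[\delta(z)\phi(s)]=Az .
\end{equation}

\section{The TD-SVRG algorithm}

Algorithm~\ref{alg} is the method of \citet{mop}. A pass of the outer loop is an \emph{epoch}, and a pass of the inner loop is an \emph{iteration}. All random draws are independent.

\begin{algorithm}[h]
\caption{TD-SVRG}
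\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} learning rate $\alpha$, update batch size $M$, starting point $\tilde\theta_0$.
\FOR{$k=1,\dots,m$}
\STATE Put $\theta_0=\tilde\theta=\tilde\theta_{k-1}$ and compute $\bar g(\tilde\theta)$.
\FOR{$t=0,\dots,M-1$}
\STATE Draw a sample $(s,s')$ and put $v_t=g_{s,s'}(\theta_t)-g_{s,s'}(\tilde\theta)+\bar g(\tilde\theta)$.
\STATE Put $\theta_{t+1}=\theta_t+\alpha v_t$.
\ENDFOR
\STATE Put $\tilde\theta_k=\theta_{t'}$, with $t'$ uniform on $\{0,\dots,M-1\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Outline of the Analysis}\label{sec:outline}

Fix an epoch and write
\[
x_t=\theta_t-\theta^*,\qquad y=x_0=\tilde\theta-\theta^*,\qquad e=\alpha Ay=-\alpha\bar g(\tilde\theta).
\]
By \eqref{eq:delta}, an iteration is a random move along $\phi(s)$ followed by a translation by $-e$. The translation is the same throughout the epoch, so we take it to the left-hand side:
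\begin{equation}\label{eq:step}
x_{t+1}+e=x_t-\alpha\,\delta(x_t-y)\,\phi(s).
\end{equation}
When \eqref{eq:step} is squared and averaged over the sample, the cross term is
\[
-2\alpha x_t^TA(x_t-y)=-2\alpha q(x_t)+2x_t^Te .
\]
The first part is the progress we want. The second part completes $\|x_t\|^2$ to $\|x_t+e\|^2-\|e\|^2$. Hence the \emph{shifted distance} $\|x_t+e\|^2$ telescopes. All that remains is the mean square of the scalar $\delta$, which the following lemma controls. Define
\[
J=\begin{cases}
0 & \text{for a balanced dataset or i.i.d.\ sampling},\\[2pt]
4\gamma^2/(N\lambda_A) & \text{for an unbalanced dataset}.
\end{cases}
\]

\begin{lemma}\label{lem}
Under Assumptions~\ref{as:pos} and~\ref{as:feat}, every $z\in\mathbb{R}^d$ satisfies $\E[\delta(z)^2]\le\frac{8+J}{4}\,q(z)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

The inequality itself is not new. It is contained in the matrix computations of \citet[Appendix D]{mop}, and its stationary case is closely related to the universal step sizes for TD learning of \citet{ls}. The shift also has a precedent. Optimistic gradient methods are analyzed through the iterate taken before a prediction of the gradient is applied \citep{popov,rs}, and here $\bar g(\tilde\theta)$ plays the role of the prediction.

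\section{Main results}

We state the finite sample theorem, compare its proof with the earlier one, and then allow the mean-path update to be estimated.

\subsection{Convergence of TD-SVRG in the finite sample setting}

\begin{theorem}[\citealp{mop}]\label{thm:main}
Let Assumptions~\ref{as:pos} and~\ref{as:feat} hold for a dataset, balanced or not. Let $0<\alpha\le1/(8+J)$, and let $M\ge2/(\lambda_A\alpha)$ be an integer. Then Algorithm~\ref{alg} satisfies
\[
\E[f(\tilde\theta_m)]\le\left(\frac23\right)^m f(\tilde\theta_0).
\]
\end{theorem}

\begin{corollary}
For a balanced dataset, this bound holds with $\alpha=1/8$ and $M=\lceil16/\lambda_A\rceil$.
\end{corollary}

\begin{proof}
The theorem is proved in Appendix~\ref{app:main}, and the corollary is its case $J=0$.
\end{proof}

The original statement takes $\alpha=1/(8+4\gamma^2/(N\lambda_A))$ and $M=2/(\lambda_A\alpha)$. We use inequalities so that $M$ can be rounded up.

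\subsection{Comparison with the classical SVRG analysis}

The earlier proof introduces the function $w(\theta)=\E\|g_{s,s'}(\theta)-g_{s,s'}(\theta^*)\|^2$ and shows that $\E\|v_t\|^2\le2w(\theta_t)+2w(\tilde\theta)$. It then derives an epoch inequality linking $f$, $w$ and the squared distance, and finally eliminates $w$. In our proof neither $w$ nor $\|v_t\|$ appears, and no random vector has to be split or centered. The sampling law enters only through the mean in \eqref{eq:delta} and one application of Lemma~\ref{lem}.

Both proofs are elementary, and they share some parts. We keep from \citet{jz} the summation over an epoch and the use of the uniform index $t'$. The parallelogram inequality, which they apply to random vectors, is applied here to the fixed form $q$. The shift costs one use of the Cauchy--Schwarz inequality, namely the right half of \eqref{eq:sandwich}.

\subsection{TD-SVRG with batching and with online i.i.d.\ sampling}

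Now replace $\bar g(\tilde\theta)$ in Algorithm~\ref{alg} by the average of $g_{s,s'}(\tilde\theta)$ over an \emph{estimation batch} of $n\ge1$ samples. The size $n$ is chosen at the start of each epoch, and the batch is drawn independently of the inner loop and of $t'$. For a dataset it is drawn without replacement. Let $\sigma^2=\E\|g_{s,s'}(\theta^*)\|^2$, which we assume finite.

\begin{theorem}\label{thm:batch}
Let Assumptions~\ref{as:pos} and~\ref{as:feat} hold for a balanced dataset or for i.i.d.\ sampling. Let $0<\alpha\le1/8$, let $M\ge2/(\lambda_A\alpha)$ be an integer, and let $c>0$. Suppose that in each of the $m$ epochs, either the estimation batch is the whole dataset or
\[
n\ge\frac{4f(\tilde\theta)+2\sigma^2}{c\lambda_A(2/3)^m}.
\]
Then
\[
\E[f(\tilde\theta_m)]\le\left(\frac23\right)^m\big(f(\tilde\theta_0)+10c\big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:batch}.
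\end{proof}

This gives Theorems 5.3 and 5.4 of \citet{mop} with explicit constants, when $f$ in their batch sizes is evaluated at the start of the epoch. (The former has $\sigma^2$ in place of $2\sigma^2$, which is covered by doubling $c$.) The reduction also settles a difficulty with the constants. The epoch recursions in their Appendices G and H have factors $2$ and $1$ at the stated parameters, whereas ours has the factor $2/3$.

The proof views an epoch as a random approximate inverse of $A$, as \citet{abh} do for Hessians. Treating the estimation error as a perturbation of the problem solved in an epoch is familiar from \citet{wainwright} and \citet{khamaru}.

\section{Conclusions}

The geometric convergence of TD-SVRG on a finite dataset follows from a scalar identity for temporal differences and the telescoping of a shifted distance. Because an epoch is linear in its mean-path update, the same bound also covers batching and i.i.d.\ sampling. The argument relies on independent samples in the inner loop, and we do not address the separate result of \citet{mop} on online Markovian sampling.

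\appendix

\section{Proof of Lemma~\ref{lem}}\label{app:lemma}

Put $a=\phi(s)^Tz$ and $a'=\phi(s')^Tz$. Then
\[
\delta(z)^2=(a-\gamma a')^2=2a\,\delta(z)+\gamma^2a'^2-a^2\le 2a\,\delta(z)+\gamma^2(a'^2-a^2),
\]
and $\E[a\,\delta(z)]=q(z)$ by \eqref{eq:delta}. For a balanced dataset or i.i.d.\ sampling, $s$ and $s'$ have the same law, so $\E[a'^2-a^2]=0$. For any dataset the average telescopes along the trajectory:
\[
\E[a'^2-a^2]=\frac{(\phi(s_{N+1})^Tz)^2-(\phi(s_1)^Tz)^2}{N}\le\frac{\|z\|^2}{N}\le\frac{q(z)}{N\lambda_A}.
\]
In each case $\E[\delta(z)^2]\le(2+J/4)\,q(z)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Condition on the start of an epoch and use the notation of Section~\ref{sec:outline}. Square \eqref{eq:step} and average over the current sample. By \eqref{eq:delta}, Assumption~\ref{as:feat}, Lemma~\ref{lem} and $\alpha(8+J)\le1$,
\begin{align*}
\E\big[\|x_{t+1}+e\|^2\,\big|\,x_t\big]
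&\le\|x_t\|^2+2x_t^Te-2\alpha q(x_t)+\tfrac{\alpha}{4}\,q(x_t-y)\\
&\le\|x_t+e\|^2-\|e\|^2-\tfrac{3\alpha}{2}\,q(x_t)+\tfrac{\alpha}{2}\,q(y).
\end{align*}
The second line uses $q(x_t-y)\le2q(x_t)+2q(y)$, which holds for every nonnegative quadratic form.

Take expectations and sum over $t=1,\dots,M-1$. Since \eqref{eq:step} at $t=0$ reads $x_1+e=y$, we obtain
\[
\frac{3\alpha}{2}\sum_{t=1}^{M-1}\E[q(x_t)]\le\|y\|^2-(M-1)\|e\|^2+\frac{M-1}{2}\,\alpha q(y).
\]
By \eqref{eq:sandwich} and $\alpha\lambda_A\ge2/M$,
\[
\|y\|^2\le\frac M2\,\alpha q(y),\qquad \|e\|^2\ge\frac2M\,\alpha q(y).
\]
Also $M\ge2$, because $\lambda_A\le\|A\|\le2$ and $\alpha\le1/8$. Hence $(M-1)\|e\|^2\ge\alpha q(y)$, and the right-hand side of the summed inequality is at most $(M-\frac32)\,\alpha q(y)$. Adding the term $\frac{3\alpha}{2}q(x_0)=\frac32\alpha q(y)$ and dividing by $3\alpha M/2$ gives
\begin{equation}\label{eq:epoch}
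\E[f(\theta_{t'})]=\frac1M\sum_{t=0}^{M-1}\E[q(x_t)]\le\frac23\,q(y)=\frac23\,f(\tilde\theta).
\end{equation}
The theorem follows by induction on the number of epochs. \qed

\section{Proof of Theorem~\ref{thm:batch}}\label{app:batch}

Appendix~\ref{app:main} uses the sampling law only through \eqref{eq:delta} and Lemma~\ref{lem}. So in both settings, \eqref{eq:epoch} holds for an epoch that uses the exact mean-path update, whatever its starting point.

Condition on the start of an epoch, and let $h$ be the vector used in place of $\bar g(\tilde\theta)$. The displacement $u_t=\theta_t-\tilde\theta$ satisfies
\[
u_0=0,\qquad u_{t+1}=u_t-\alpha\,\delta(u_t)\phi(s)+\alpha h .
\]
This recursion is linear in $h$. The epoch therefore returns $\tilde\theta+Rh$, where the random matrix $R$ depends only on the inner samples and on $t'$. An exact epoch started at $\theta^*+z$ has $h=-Az$, so \eqref{eq:epoch} says that
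\[
\E[q(z-RAz)]\le\tfrac23\,q(z)\qquad\text{for every } z.
\]
Together with \eqref{eq:sandwich}, this gives
\[
\E[q(RAz)]\le2q(z)+2\,\E[q(z-RAz)]\le\frac{10}{3}\,q(z)\le\frac{10}{3\lambda_A}\|Az\|^2 .
\]
Here $Az$ can be any vector, since $A$ is invertible.

The estimated update is $h=-Ay+\eta$, where $y=\tilde\theta-\theta^*$ and $\eta$ has mean zero and is independent of $R$. The error of the output is $(y-RAy)+R\eta$, and the cross terms in $q$ have mean zero. Thus
\begin{equation}\label{eq:noisy}
\E[f(\theta_{t'})]=\E[q(y-RAy)]+\E[q(R\eta)]\le\frac23\,f(\tilde\theta)+\frac{10}{3\lambda_A}\,\E\|\eta\|^2 .
\end{equation}

If the batch is the whole dataset, then $\eta=0$. Otherwise $\E\|\eta\|^2\le\E\|g_{s,s'}(\tilde\theta)\|^2/n$. For independent samples this is the usual bound on the variance of a mean, and sampling without replacement multiplies that variance by $(N-n)/(N-1)\le1$. By \eqref{eq:delta} and Lemma~\ref{lem} with $J=0$,
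\[
\E\|g_{s,s'}(\tilde\theta)\|^2\le2\,\E[\delta(y)^2]+2\sigma^2\le4f(\tilde\theta)+2\sigma^2 .
\]
In both cases $\E\|\eta\|^2\le c\lambda_A(2/3)^m$. Taking full expectations in \eqref{eq:noisy} gives
\[
\E[f(\tilde\theta_k)]\le\frac23\,\E[f(\tilde\theta_{k-1})]+\frac{10c}{3}\left(\frac23\right)^m,\qquad k=1,\dots,m.
\]
Unrolling this recursion and using $\sum_{j\ge0}(2/3)^j=3$ proves the theorem. \qed

\end{document}
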